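# The Exact Minimax Risk of Factor-augmented Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented smoothing recovers $n$ curves, each observed at $p$ points, from measurement errors that share latent factors. We determine how much can be gained from the shared structure. The curves lie in a periodic Sobolev ellipsoid of order $s>1$, the grid is equispaced, and $p/n\to\rho\in(0,\infty)$. The loadings and idiosyncratic errors are Gaussian. The factors have a rotation-invariant law, bounded total variance and a compactly supported limiting spectrum, and their number is arbitrary. We prove that the minimax risk over all estimators is asymptotically Pinsker's bound at an effective noise variance, given by an explicit nonlinear functional of the Ledoit–Péché shrinkage law. A non-iterative estimator that knows only the ellipsoid attains the bound. Any $o(n)$ factors can be removed at no first-order cost, whereas penalized least squares with non-random tuning can fit only $O(n^{1/(2s+1)})$ factors without losing the optimal rate. For a non-degenerate limiting spectrum, the risk lies strictly between the risk with observed factors and the risk of curve-by-curve linear smoothing. The gain disappears if the curves may depend on the factors. We also obtain the exact constant for a fixed basis and a fixed number of Gaussian factors.

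## 1 Introduction

Functional data are recorded at discrete points and with error, so their analysis usually starts with smoothing (Ramsay & Silverman 2005). When the errors on different curves have common causes, smoothing the curves one at a time discards information. Gao, Shang & Yang (2021) therefore proposed the factor-augmented smoothing model (FASM)
$$
Y_{ij}=\mathcal X_i(u_j)+a_j^\top f_i+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p, \tag{1}
$$
with smooth curves $\mathcal X_i$, latent factors $f_i\in\mathbb R^r$ and loadings $a_j\in\mathbb R^r$. They fit it by penalized least squares, alternating between smoothing and principal component analysis. For a fixed basis, fixed $r$ and $p/n\to\rho$, their Theorem 2 gives the rate $p^{-1/2}$ for the part of the coefficient error that is orthogonal to the factors. Their nonparametric version is studied numerically.

With independent random loadings, ordinary smoothing already converges at the usual rate, so the value of the factor structure has to be read from the constant. For one curve in a Sobolev ellipsoid of order $s$ and size $L$, observed in Gaussian white noise of variance $\tau$, the minimax risk is asymptotically $\Pi(\tau)p^{-2s/(2s+1)}$ (Pinsker 1980, Nussbaum 1985), where
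$$
\Pi(\tau)=\{(2s+1)L\}^{1/(2s+1)}\Big(\frac{s\tau}{s+1}\Big)^{2s/(2s+1)} .
$$
We show that the Gaussian FASM, under the conditions of Sections 3.1 and 4.1, obeys the same formula with $\tau$ replaced by
$$
\tau_s(\nu)=\frac{s+1}{s}\int_0^\infty\Big\{\int\frac{t^2}{(t+\lambda)^2}\,d\nu(t)\Big\}^{1+1/(2s)}d\lambda . \tag{2}
$$
Here $\nu$ is the limiting distribution of the optimally shrunk eigenvalues of the sample error covariance between curves. Under the same conditions, we draw three conclusions.

1. If $r=o(n)$, the curves can be recovered, to first order, as accurately as if the factors were absent. Penalized least squares with non-random tuning can fit only $O(n^{1/(2s+1)})$ factors without losing the rate.
2. If the limiting error spectrum is non-degenerate, as for a proportional number of equally strong Gaussian factors, pooling the curves strictly improves the constant. No estimator then matches the constant available with observed factors.
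3. If the curves may depend on the factors, no estimator improves on the constant of curve-by-curve linear smoothing.

Minimax theory for noisy functional data has mainly treated rates for population quantities under independent errors (e.g., Cai & Yuan 2011, Bourarach et al. 2026). For a fixed number of possibly weak factors, McKennan & Nicolae (2019) construct estimators with an oracle limiting distribution, and Zhu (2019) derives minimax rates for scalar parameters. The closest results we know concern denoising with an estimated high-dimensional covariance. Gavish, Leeb & Romanov (2023) optimize over singular value shrinkers, and Ghane, Akhtiamov & Hassibi (2026) study linear denoisers. For a rank-one signal in rotation-invariant noise, Barbier et al. (2022) compute Bayes limits by the replica method.

Our lower bound covers all estimators. Its main step is to show that, given a proportional number of pure-noise observations, the Bayes denoiser is asymptotically linear. We use the eigenvector limits of Ledoit & Péché (2011), whose Bayesian interpretation is discussed by Bun, Bouchaud & Potters (2017).

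Section 2 gives two motivating examples. Section 3 states the model and the estimator, and Section 4 contains the main results. Section 5 treats a fixed basis, and Section 6 concludes. All proofs are in the appendices.

## 2 Motivation

### 2.1 The cost of projecting out a factor

Suppose that the curves lie in a known $K$-dimensional space. In matrix form, $Y=\Phi C+AF^\top+E$, where $\Phi^\top\Phi/p=I_K$ and $F$ is $n\times r$. Let $a_j\sim\mathcal N(0,I_r)$, $f_i\sim\mathcal N(0,\Sigma_f)$ with $\Sigma_f>0$, and $\epsilon_{ij}\sim\mathcal N(0,\sigma^2)$, all independent.

Let $\widetilde C$ be the least squares estimator, and let $M_F$ project onto the orthogonal complement of the columns of $F$. Then, for $r\le n$,
$$
\frac pn\,\mathbb E\|\widetilde C-C\|^2=K\sigma^2+K\operatorname{tr}\Sigma_f,\qquad
\frac pn\,\mathbb E\|\widetilde CM_F-C\|^2=K\sigma^2\Big(1-\frac rn\Big)+\frac{pr}{n}\frac{\|C\|^2}{n}. \tag{3}
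$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Projection removes the factor error, but it also removes a fraction $r/n$ of the signal. Neither estimator dominates the other, which suggests shrinking in the factor directions.

### 2.2 Many small sources of error

Now let $r$ be proportional to $n$, with each factor having variance of order $1/n$. Together, the factors still account for a fixed share of the error variance. Projecting them out destroys a fixed share of the signal, and their covariance cannot be estimated consistently when $p$ is comparable to $n$. Formula (2) measures how much of this error can nevertheless be removed.

## 3 Model specification and estimation

### 3.1 Model statement

Let $u_j=j/p$, with $p$ odd for convenience. Put $\phi_1=1$, $\phi_{2l}(u)=\sqrt2\cos(2\pi lu)$ and $\phi_{2l+1}(u)=\sqrt2\sin(2\pi lu)$. Write $\mathcal X_i=\sum_kc_{ik}\phi_k$ and $\theta_k=(c_{1k},\dots,c_{nk})^\top$. For fixed $s>1$ and $L>0$, define
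$$
\mathcal W=\Big\{\frac1n\sum_kk^{2s}\|\theta_k\|^2\le L\Big\},\qquad
\mathcal W_0=\Big\{\max_i\sum_kk^{2s}c_{ik}^2\le L\Big\}\subset\mathcal W .
$$
The risk of an estimator is
$$
R(\widehat{\mathcal X},\mathcal X)=\frac1n\sum_{i=1}^n\mathbb E\int_0^1(\widehat{\mathcal X}_i-\mathcal X_i)^2
=\frac1n\sum_k\mathbb E\|\widehat\theta_k-\theta_k\|^2 .
$$
We write $q=p^{1/(2s+1)}$, so the usual nonparametric rate is $q^{-2s}=q/p$.

**Identification Condition 1.** The curves are non-random, and $OF$ has the same law as $F=(f_1,\dots,f_n)^\top$ for every orthogonal $n\times n$ matrix $O$.

This is our form of the independence between curves and errors required by Gao et al. (2021). It holds when the $f_i$ are independent $\mathcal N(0,\Sigma_f)$ vectors, for any $r$ and any $\Sigma_f$.

### 3.2 Estimation

The estimator works with the discrete Fourier transform
$$
y_k=p^{-1/2}\sum_{j=1}^p\phi_k(u_j)(Y_{1j},\dots,Y_{nj})^\top,\qquad k=1,\dots,p .
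$$
High frequencies contain almost no signal, so they can be used to learn the error covariance between curves. For large $p$, put $m=\lceil p^{(s+1)/(2s)}\rceil$ and $k_0=\lfloor q/\log p\rfloor$.

**Algorithm 1: Smoothing with shrinkage across curves**

1. Let $S_1$ be the average of $y_ky_k^\top$ over $2m<k\le p$, and let $S_2$ be the average over $m<k\le2m$.
2. With $P_a$ ranging over the eigenprojections of $S_1$, put $\widehat\Gamma=\sum_aP_a\operatorname{tr}(P_aS_2)/\operatorname{tr}P_a$.
3. For each integer $N\in(k_0,q\log p]$ and each $k_0<k\le N$, let $\lambda_k\ge0$ solve
$$
n^{-1}\operatorname{tr}\{\widehat\Gamma^2(\widehat\Gamma+\lambda_kI)^{-2}\}=(k/N)^{2s},
$$
and put $W_k=\lambda_k(\widehat\Gamma+\lambda_kI)^{-1}$. Put $W_k=I$ for $k\le k_0$ and $W_k=0$ for $k>N$.
4. Choose the smallest minimizer $\widehat N$ of
$$
U(N)=LN^{-2s}+\frac1{np}\sum_{k_0<k\le N}\operatorname{tr}(W_k^2\widehat\Gamma).
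$$
With the corresponding matrices, return $\widehat\theta_k=W_ky_k/\sqrt p$ for $k\le\widehat N$ and $\widehat\theta_k=0$ otherwise.

**Remark 1.** Step 2 is the sample-splitting covariance estimator of Abadir, Distaso & Žikeš (2014) and Lam (2016), with frequencies in the role of observations. The algorithm uses $s$ and $L$. It does not use the number of factors, their strengths or the idiosyncratic variance.

## 4 Asymptotic theory

### 4.1 Assumptions

**Assumption 1.** The loadings $a_j\sim\mathcal N(0,I_r)$, the errors $\epsilon_{ij}\sim\mathcal N(0,\sigma^2)$ and the matrix $F$ are mutually independent, and $\sigma>0$ is fixed.

A general loading covariance can be absorbed into $F$. Given $F$, the error vectors at the $p$ grid points are independent $\mathcal N(0,\Gamma)$, where
$$
\Gamma=FF^\top+\sigma^2I_n .
$$
We write $v_n=n^{-1}\operatorname{tr}\Gamma$ for the average error variance.

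**Assumption 2.** As $n\to\infty$, $p/n\to\rho\in(0,\infty)$.

**Assumption 3.** We have $\sup_n\mathbb Ev_n^2<\infty$, and the spectral distribution of $\Gamma$ converges weakly in probability to a non-random law $H$ with compact support.

Assumption 3 allows eigenvalues of order $n$, and hence strong factors. For Gaussian factors with $\operatorname{tr}\Sigma_f$ bounded and $r=o(n)$, it holds with $H$ the point mass at $\sigma^2$. This includes the error model simulated by Gao et al. (2021). If $r/n$ has a positive limit and $\Sigma_f$ is a fixed multiple of $I_r/r$, then $H$ is a shifted and scaled Marčenko–Pastur law.

### 4.2 Asymptotic properties

Let $\mu$ be the limiting spectral distribution of a sample covariance matrix with population spectrum $H$ and $\rho$ observations per dimension. Its Stieltjes transform solves
$$
m_\mu(z)=\int\frac{dH(t)}{t\{1-\rho^{-1}-\rho^{-1}zm_\mu(z)\}-z}.
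$$
Let $\delta(l)$ be the limiting population variance along sample eigenvectors with eigenvalue $l$, defined precisely in Lemma 1. For $\rho\ne1$ and $l>0$, Ledoit & Péché (2011) give
$$
\delta(l)=\frac{l}{|1-\rho^{-1}-\rho^{-1}l\,m_\mu(l+\mathrm i0)|^2}.
$$
If $\rho<1$, the value $\delta(0)$ is determined by $\int\delta\,d\mu=\int t\,dH$. We define $\nu$ as the law of $\delta(l)$ when $l\sim\mu$.

**Theorem 1.** *Under Identification Condition 1 and Assumptions 1–3,*
$$
\liminf_{n\to\infty}\ p^{2s/(2s+1)}\inf_{\widehat{\mathcal X}}\sup_{\mathcal X\in\mathcal W_0}R(\widehat{\mathcal X},\mathcal X)\ \ge\ \Pi\{\tau_s(\nu)\}.
$$
*The infimum is over all estimators, including those that know the law of the errors.*

**Theorem 2.** *Under the same conditions, the estimator of Algorithm 1 satisfies*
$$
\limsup_{n\to\infty}\ p^{2s/(2s+1)}\sup_{\mathcal X\in\mathcal W}R(\widehat{\mathcal X},\mathcal X)\ \le\ \Pi\{\tau_s(\nu)\}.
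$$

We call the limit of $p^{2s/(2s+1)}$ times the minimax risk the *minimax constant*. By Theorems 1 and 2, it is $\Pi\{\tau_s(\nu)\}$ on both classes. Next we compare it with two benchmarks.

**Theorem 3.** *Suppose in addition that $v_n\to v$ in probability for a constant $v$.*

*(i) If $F$ is observed, the minimax constant on $\mathcal W_0$ and on $\mathcal W$ is $\Pi\{\tau_s(H)\}$.*

*(ii) Allow the curves to be any random element of $\mathcal W$ such that $(\mathcal X,F)$ is independent of the loadings and idiosyncratic errors. Then the minimax constant is $\Pi(v)$, whether or not $F$ is observed. It is attained by applying one linear filter to each curve separately.*

*(iii) We have*
$$
\sigma^2\le\tau_s(H)\le\tau_s(\nu)\le\int t\,dH\le v .
$$
*The second and third inequalities are strict unless $H$ is a point mass.*

**Remark 2.** If $r=o(n)$, then $\tau_s(\nu)=\sigma^2$. The best possible improvement on curve-by-curve linear smoothing is then the factor $(\sigma^2/v)^{2s/(2s+1)}$. For $s=2$ and $v=5\sigma^2$, the largest error ratio in the factor simulations of Gao et al. (2021), this factor is about $0.28$. By part (ii), the whole improvement depends on the curves being unrelated to the factors.

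**Remark 3.** The effective variance depends on the smoothness. Let $H$ put mass $\gamma$ at $T$ and mass $1-\gamma$ at $\sigma^2$. As $\sigma\to0$, the mean of $H$ tends to $\gamma T$, while $\tau_s(H)\to\gamma^{1/(2s)}\cdot\gamma T$.

Finally, consider the criterion of Gao et al. (2021) with $\widehat r$ fitted factors:
$$
\sum_{i,j}\Big\{Y_{ij}-\sum_{k\le K}c_{ik}\phi_k(u_j)-a_j^\top f_i\Big\}^2+\alpha\sum_i\int_0^1\Big(\sum_{k\le K}c_{ik}\phi_k''\Big)^2,\qquad a_j,f_i\in\mathbb R^{\widehat r}. \tag{4}
$$

**Theorem 4.** *Let Identification Condition 1 and Assumption 1 hold. Let $\alpha>0$, $2\le K\le p$ and $\widehat r\le\min(n,p)$ be non-random. Every global minimizer of (4) satisfies*
$$
\sup_{\mathcal X\in\mathcal W_0}R(\widehat{\mathcal X},\mathcal X)\ge\frac{L}{2^{2s+1}}\frac{\widehat r}{n}-\frac{4\,\mathbb Ev_n}{p}.
$$

Under Assumptions 2 and 3, this estimator can attain the minimax rate only if $\widehat r=O(n^{1/(2s+1)})$. Its maximal risk does not tend to zero if $\widehat r$ is proportional to $n$.

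## 5 The model with a fixed basis

We return to the model of Section 2.1, for which Gao et al. (2021) bound $(\widehat C-C)M_F$. The next result determines the optimal size of the entire error.

**Theorem 5.** *In the model of Section 2.1, let $K$, $r$, $\sigma$ and $\Sigma_f$ be fixed. Let $d_1,\dots,d_r$ be the eigenvalues of $\Sigma_f$, and let $p/n\to\rho\in(0,\infty)$. Then*
$$
\inf_{\widehat C}\sup_{\|C\|^2\le nL}\frac pn\,\mathbb E\|\widehat C-C\|^2\ \longrightarrow\ K\sigma^2+\sum_{l=1}^r\Big(\frac1{Kd_l}+\frac1{\rho L}\Big)^{-1}.
$$

By (3), factor $l$ costs $Kd_l$ if it is ignored and $\rho L$ in the worst case if it is projected out. The optimal cost is positive and strictly smaller than both. The proof gives an estimator in closed form that attains it.

## 6 Conclusion and future work

We have found the first-order limit of factor-augmented smoothing in a Gaussian model with comparable $n$ and $p$. The limit is attained by a shrinkage rule that does not select a number of factors.

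The lower bounds carry over to every larger model that contains ours. The upper bounds use Gaussian loadings, and Algorithm 1 also needs an equispaced grid and knowledge of $s$ and $L$. Removing these restrictions and studying finite-sample performance are left for future work.

## Appendix A

This appendix proves the theorems. The proposition and lemmas that it uses are in Appendices B and C.

### Notation and outline

For a law $\pi$ on $(0,\infty)$, define
$$
g_\lambda(t)=\frac{\lambda t}{\lambda+t}=\min_w\{\lambda(1-w)^2+w^2t\},\qquad
G_\pi(\lambda)=\int g_\lambda\,d\pi,\qquad
\Psi_\pi(x)=\sup_{\lambda\ge0}\{G_\pi(\lambda)-x\lambda\}.
$$
The function $g_\lambda(t)$ is at most $\min(\lambda,t)$ and is 1-Lipschitz in each argument. A matrix subscript on $G$ or $\Psi$ stands for the spectral distribution of that matrix. The letters $c$ and $M$ denote positive constants that do not depend on $n$.

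The vectors $p^{-1/2}(\phi_k(u_j))_{j\le p}$, $k\le p$, are orthonormal. Hence
$$
y_k=\sqrt p\,\widetilde\theta_k+\eta_k,\qquad k=1,\dots,p,
$$
where the $\widetilde\theta_k$ are the discrete Fourier coefficients of the curves. Given $\Gamma$, the $\eta_k$ are independent $\mathcal N(0,\Gamma)$.

Proposition 1 shows that a frequency with signal variance $\lambda/p$ costs asymptotically at least $G_\nu(\lambda)/p$. Lemma 4 shows that this cost is attainable. Lemma 2 then finds the worst allocation of signal to frequencies, following Pinsker's method.

### Proof of Theorem 1

Take $\kappa$ and $\lambda_\nu(\cdot)$ from Lemma 2, and fix a small $\varepsilon>0$. Let the $c_{ik}$ be independent $\mathcal N(0,\lambda_k/p)$, independent of the errors. Here $\lambda_k=(1-\varepsilon)\lambda_\nu(k/q)$ for $\varepsilon q\le k\le\kappa q$, and $\lambda_k=0$ otherwise. For large $p$, we have $\widetilde\theta_k=\theta_k$.

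Each sum $\sum_kk^{2s}c_{ik}^2$ is a combination of independent $\chi_1^2$ variables with weights $O(1/q)$. Its mean is at most $(1-\varepsilon)L+o(1)$. By Bernstein's inequality, the prior probability of leaving $\mathcal W_0$ is at most $ne^{-cq}$.

We may project any estimator onto the closed convex set $\mathcal W_0$ without increasing its loss on that set. Its loss then has a bounded second moment under the prior. By the Cauchy–Schwarz inequality, the minimax risk is at least the Bayes risk minus $M(ne^{-cq})^{1/2}$.

When estimating $\theta_k$, reveal all the other coefficients. The data then reduce to $y_k$ and the $p-1$ vectors $\eta_l$, $l\ne k$. By Proposition 1(i), the Bayes risk is at least
$$
\frac1p\sum_{\varepsilon q\le k\le\kappa q}\{G_\nu(\lambda_k)-o(1)\}
=\frac qp\Big[\int_\varepsilon^\kappa G_\nu\{(1-\varepsilon)\lambda_\nu(x)\}\,dx-o(1)\Big].
$$
Let $\varepsilon\downarrow0$ and apply Lemma 2(i). ∎

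### Proof of Theorem 2

All bounds below are uniform over $\mathcal W$.

*Step 1: removing the signal from the high frequencies.* Since $0\le W_k\le I$, Lemma 3 shows that replacing $W_k\widetilde\theta_k$ by $W_k\theta_k$ changes the square root of the loss by $O(p^{-s})=o(q^{-s})$. The resulting loss satisfies
$$
\frac1n\sum_k\big\|(W_k-I)\theta_k+p^{-1/2}W_k\eta_k\big\|^2\le2Lk_0^{-2s}+\frac2{np}\sum_{k\le q\log p}\|\eta_k\|^2 . \tag{5}
$$
The right-hand side has expectation $O\{q^{-2s}(\log p)^{2s}\}$.

The matrices $W_k$ depend only on $(y_k)_{k>m}$, and $m>q\log p$ for large $p$. Condition on $\Gamma$ and $(\eta_k)_{k\le m}$. By Lemma 3, the Kullback–Leibler divergence between the laws of $(y_k)_{k>m}$ and $(\eta_k)_{k>m}$ is at most
$$
\frac p{2\sigma^2}\sum_{m<k\le p}\|\widetilde\theta_k\|^2\le Mnp\,m^{-2s}=O(p^{1-s}).
$$
Their total variation distance is therefore $O(p^{(1-s)/2})$. By (5) and $s>1$, computing the $W_k$ from $(\eta_k)_{k>m}$ changes the risk by $o(q^{-2s})$. We make this replacement from now on.

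*Step 2: bias and variance.* Given $\Gamma$, the $W_k$ are independent of the low-frequency errors, so the cross terms in (5) have mean zero.

The law of $\widehat\Gamma$ is invariant under orthogonal conjugation, and $\widehat N$ and the $\lambda_k$ depend only on its eigenvalues. Thus $\mathbb E(I-W_k)^2$ is a multiple of $I$. By step 3 of the algorithm, the multiple is at most $k^{2s}\mathbb E\widehat N^{-2s}$. The squared bias terms therefore sum to at most $L\,\mathbb E\widehat N^{-2s}$.

Put
$$
\Gamma^*=\sum_aP_a\operatorname{tr}(P_a\Gamma)/\operatorname{tr}P_a. \tag{6}
$$
Then $\operatorname{tr}(W_k^2\Gamma)=\operatorname{tr}(W_k^2\Gamma^*)$ and $\operatorname{tr}\Gamma^*=nv_n$. Given $\Gamma$ and $S_1$, each eigenvector $u$ of $S_1$ has $u^\top S_2u/u^\top\Gamma u\sim\chi_m^2/m$. The event
$$
\mathcal E=\{(1-m^{-1/4})\Gamma^*\le\widehat\Gamma\le(1+m^{-1/4})\Gamma^*\}
$$
therefore has conditional probability at least $1-2n\exp(-\sqrt m/8)$.

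On its complement we bound $L\widehat N^{-2s}+(np)^{-1}\sum_k\operatorname{tr}(W_k^2\Gamma)$ by $L+v_n$. The frequencies $k\le k_0$ contribute $k_0\mathbb Ev_n/p=o(q^{-2s})$. Hence the risk is at most
$$
\{1+o(1)\}\,\mathbb E\{U(\widehat N)1_{\mathcal E}\}+o(q^{-2s}).
$$

*Step 3: the constant.* The equation for $\lambda_k$ says that $G_{\widehat\Gamma}'(\lambda_k)=(k/N)^{2s}$. By concavity,
$$
n^{-1}\operatorname{tr}(W_k^2\widehat\Gamma)=G_{\widehat\Gamma}(\lambda_k)-\lambda_kG_{\widehat\Gamma}'(\lambda_k)=\Psi_{\widehat\Gamma}\{(k/N)^{2s}\}.
$$
Compare $\widehat N$ with $N=\lceil\kappa q\rceil$, where $\kappa$ is given by Lemma 2 for $\pi=\nu$. Since $\Psi_{\widehat\Gamma}$ is nonnegative and nonincreasing,
$$
q^{2s}U(\widehat N)\le L\kappa^{-2s}+\frac Nq\int_0^1\Psi_{\widehat\Gamma}(x^{2s})\,dx. \tag{7}
$$

On $\mathcal E$ we have $G_{\widehat\Gamma}\le(1+m^{-1/4})G_{\Gamma^*}\le2v_n$. In particular, the supremum defining $\Psi_{\widehat\Gamma}(x)$ may be restricted to $\lambda\le2v_n/x=O_p(1)$. Lemma 4 now gives $\Psi_{\widehat\Gamma}(x)\le\Psi_\nu(x)+o_p(1)$ for each $x>0$.

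The variables $\Psi_{\widehat\Gamma}(x)1_{\mathcal E}\le2v_n$ are uniformly integrable, and their means are bounded uniformly in $x$. Take expectations in (7) on $\mathcal E$, and apply the reverse Fatou lemma and Lemma 2(ii). ∎

### Proof of Theorem 3

(i) Given $F$, the Bayes risk at frequency $k$ in the proof of Theorem 1 is exactly $G_\Gamma(\lambda_k)/p$. Also, $G_\Gamma\to G_H$ in probability and in mean, uniformly on bounded sets. This gives the lower bound. For the upper bound, repeat the proof of Theorem 2 with $\widehat\Gamma=\Gamma$.

(ii) Take $\kappa$ and $\lambda_k$ as in the proof of Theorem 1, with $\nu$ replaced by the point mass at $v$. Given $F$, draw the $\theta_k$ independently from $\mathcal N\{0,\lambda_k\Gamma/(pv_n)\}$.

Conditionally, $n^{-1}\sum_kk^{2s}\|\theta_k\|^2$ is again a combination of independent $\chi_1^2$ variables with weights $O(1/q)$ and mean at most $(1-\varepsilon)L+o(1)$. Replace the curves by zero when they fall outside $\mathcal W$. As before, this has a negligible effect on the lower bound. With $F$ observed, the Bayes risk at frequency $k$ under the Gaussian prior is $\mathbb Eg_{\lambda_k}(v_n)/p$. Summing and letting $\varepsilon\downarrow0$ gives the lower bound $\Pi(v)$.

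For the upper bound, take $\widehat\theta_k=w_ky_k/\sqrt p$ with $w_k=[1-\{k/(\kappa q)\}^s]_+$. Apart from the negligible term controlled by Lemma 3, the risk is at most
$$
L(\kappa q)^{-2s}+p^{-1}\mathbb Ev_n\sum_kw_k^2 .
$$
For the point mass at $v$, we have $\Psi(x)=v(1-\sqrt x)_+^2$. Lemma 2(ii) gives the constant $\Pi(v)$.

(iii) For a point mass at $t$, formula (2) equals $t$. Monotonicity gives $\tau_s(H)\ge\sigma^2$. Jensen's inequality gives $\tau_s(\nu)\le\int t\,d\nu=\int t\,dH$, with equality only if $\nu$ is a point mass.

In that case $\delta$ is constant. Apply Lemma 1 with $\varphi(l)=l$ and use $\mathbb ES=\Gamma$ to obtain
$$
\int t^2\,dH=\int l\,\delta(l)\,d\mu=\Big(\int t\,dH\Big)^2 .
$$
So $H$ is a point mass. Conversely, if $H$ is a point mass, then $\nu=H$. The inequality $\int t\,dH\le v$ follows from weak convergence.

If $H$ is not a point mass, Proposition 1(ii) and Lemma 2(i), (iii) give
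$$
\Pi\{\tau_s(H)\}=\int G_H\{\lambda_H(x)\}\,dx<\int G_\nu\{\lambda_H(x)\}\,dx\le\Pi\{\tau_s(\nu)\}.\qquad∎
$$

### Proof of Theorem 4

In Fourier coordinates, (4) equals
$$
\sum_{k\le p}\big\{\|y_k-\sqrt p\,\theta_k-\ell_k\|^2+\alpha\omega_k\|\theta_k\|^2\big\},\qquad\omega_k=(2\pi\lfloor k/2\rfloor)^4 .
$$
Here $\theta_k=0$ for $k>K$, and the $\ell_k$ are arbitrary vectors in the range of a common orthogonal projection $P$ of rank $\widehat r$.

Put $h_k=\alpha\omega_k/(p+\alpha\omega_k)$ for $k\le K$ and $h_k=1$ otherwise. For fixed $P$, the minimum is $\sum_kh_k\|(I-P)y_k\|^2$. Every minimizer has $P\theta_2=0$, because $\alpha\omega_2>0$. A global minimizer therefore has $\widehat P\widehat\theta_2=0$, where $\widehat P$ maximizes $\sum_kh_k\|Py_k\|^2$.

Let every true curve equal $2^{-s}\sqrt L\,\phi_2$. Let $P_0$ maximize the last sum with the term $k=2$ omitted, with ties broken uniformly at random. The optimality of $\widehat P$ and of $P_0$ implies $\|\widehat Py_2\|\ge\|P_0y_2\|$. Hence
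$$
\|\widehat\theta_2-\theta_2\|\ge\|\widehat P\theta_2\|\ge\|P_0\theta_2\|-2\|\eta_2\|/\sqrt p .
$$
The projection $P_0$ is computed from pure noise, so $\mathbb EP_0=(\widehat r/n)I$ by invariance. The inequality $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$ completes the proof. ∎

### Proof of Theorem 5

Complete $\Phi/\sqrt p$ to an orthogonal matrix. The transformed data are $y_k=\sqrt p\,\theta_k+\eta_k$ for $k\le K$ and $y_k=\eta_k$ for $k>K$, where the $\theta_k^\top$ are the rows of $C$.

Put $\lambda=pL/K$. Since $F^\top F/n\to\Sigma_f$ in probability and $G_\Gamma\le v_n$,
$$
\mathbb EG_\Gamma(\lambda)\to\sigma^2+\sum_l\frac{d_l\,\rho L}{Kd_l+\rho L}.
$$
The stated limit is $K$ times this expression.

For the lower bound, use independent $\mathcal N\{0,(1-\varepsilon)L/K\}$ entries for $C$. They satisfy the constraint except with exponentially small probability. With $F$ revealed, the normalized Bayes risk is $K\,\mathbb EG_\Gamma\{(1-\varepsilon)\lambda\}$. Argue as in Theorem 1 and let $\varepsilon\downarrow0$.

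For the upper bound, let $S$ be the average of $y_ky_k^\top$ over $k>K$. Put $W=\lambda(\lambda I+S)^{-1}$ and $\widehat\theta_k=Wy_k/\sqrt p$. By invariance, the normalized risk is at most
$$
\frac Kn\,\mathbb E\operatorname{tr}\{\lambda(I-W)^2+W^2\Gamma\}
=K\,\mathbb EG_\Gamma(\lambda)+\frac Kn\,\mathbb E\big\|W(\Gamma-S)(\lambda I+\Gamma)^{-1/2}\big\|^2 .
$$
The equality follows by completing the square around $\lambda(\lambda I+\Gamma)^{-1}$. The last term is at most $K\,\mathbb E\|S-\Gamma\|^2/(n\lambda)$. This is $O(1/n)$, because
$$
\mathbb E\|S-\Gamma\|^2=\frac{\mathbb E\{(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2\}}{p-K}=O(n).\qquad∎
$$

## Appendix B

After averaging over the unknown factors, the errors are not Gaussian. Moreover, the observation to be denoised changes the sample covariance by a matrix whose operator norm is of order one. The following proposition shows that a nonlinear estimator nevertheless cannot improve on $G_\nu$.

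**Proposition 1.** *Let Identification Condition 1 and Assumptions 1–3 hold. Let $x\sim\mathcal N(0,\lambda I_n)$ be independent of $\Gamma,\eta_1,\dots,\eta_p$. Put $y=x+\eta_p$ and $Z=(\eta_1,\dots,\eta_{p-1})$.*

*(i) Uniformly for $\lambda$ in bounded sets, $n^{-1}\mathbb E\|x-\mathbb E(x\mid y,Z)\|^2\ge G_\nu(\lambda)-o(1)$.*

*(ii) If $H$ is not a point mass, then $G_\nu(\lambda)>G_H(\lambda)$ for every $\lambda>0$.*

*Proof.* The Bayes risk in (i) is nondecreasing in $\lambda$, since an independent Gaussian summand of $x$ may be revealed. As $G_\nu$ is continuous, it suffices to treat a fixed $\lambda>0$.

*Step 1: reduction to a bounded spectrum.* Reveal the eigenvalues of $\Gamma$. Conditionally, $\Gamma=ODO^\top$ with $D$ diagonal and $O$ Haar distributed. The conditional Bayes risk is nonnegative, so it suffices to prove the bound for every deterministic sequence $D$ whose spectral distribution tends to $H$.

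Fix $b$ above the support of $H$. Only $o(n)$ eigenvalues exceed $b$. Reveal their eigenvectors, and discard the loss on their span. On the orthogonal complement, $\Gamma$ is again Haar rotated. The variables on this complement are conditionally independent of those on the revealed span.

We may thus assume that $\sigma^2I\le\Gamma\le bI$, so that Lemma 1 applies. Write
$$
\eta=\eta_p,\quad S=\frac1p\sum_{j\le p}\eta_j\eta_j^\top,\quad S_0=S-\frac{\eta\eta^\top}p,\quad
\Omega=\mathbb E(\Gamma^{-1}\mid Z,\eta),\quad\overline\Gamma=\mathbb E(\Gamma\mid Z).
$$

*Step 2: $\Omega$ is a monotone function of $S$.* On symmetric matrices, define
$$
\Lambda(T)=\log\int\exp\{-\tfrac p2\operatorname{tr}(OD^{-1}O^\top T)\}\,dO .
$$
This function is smooth, convex and invariant under orthogonal conjugation. Bayes' formula gives $\Omega=-(2/p)\nabla\Lambda(S)$.

By invariance, $\Omega$ commutes with every orthogonal matrix that commutes with $S$. Thus, if $S=\sum_il_iu_iu_i^\top$, then $\Omega=\sum_i\beta_iu_iu_i^\top$, with $\beta_i\in[b^{-1},\sigma^{-2}]$ constant on each eigenspace. In the same way, $\overline\Gamma$ commutes with $S_0$.

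We next use a standard argument for convex spectral functions (see Lewis 1996). Let $S'$ be obtained from $S$ by exchanging $u_i$ and $u_j$. Convexity gives $\operatorname{tr}[\{\nabla\Lambda(S)-\nabla\Lambda(S')\}(S-S')]\ge0$, that is,
$$
(\beta_i-\beta_j)(l_i-l_j)\le0. \tag{8}
$$

*Step 3: approximation by a fixed polynomial.* Fix a small $\varepsilon>0$. The constants $M$ below do not depend on $\varepsilon$. Since $\mu$ has no positive atoms, we can divide $(\varepsilon,\infty)$ into finitely many intervals $J$ with $0<\mu(J)\le\varepsilon$.

The average of $\beta_i$ over $l_i\in J$ is
$$
\frac{\mathbb E[\operatorname{tr}\{\Gamma^{-1}1_J(S)\}\mid Z,\eta]}{\operatorname{tr}1_J(S)} .
$$
By Lemma 1, it converges in probability to a constant. Let $\psi$ equal this constant on $J$, and put $\psi=0$ on $[0,\varepsilon]$.

By (8), the oscillations of the $\beta_i$ over the intervals sum to at most $\sigma^{-2}$. Therefore
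$$
\frac1n\sum_{l_i>\varepsilon}|\beta_i-\psi(l_i)|\le\sigma^{-2}\varepsilon+o_p(1).
$$
The $\beta_i$ and $\psi$ are bounded, and $\|S\|_{\rm op}$ has bounded moments. Eigenvalues in $[0,\varepsilon]$ contribute at most $\sigma^{-4}\varepsilon$ to the following trace, so
$$
n^{-1}\mathbb E\operatorname{tr}[\{\Omega-\psi(S)\}^2S]\le M\varepsilon+o(1).
$$
Choose a polynomial $Q$ with $\int\{\psi(l)-Q(l)\}^2l\,d\mu\le\varepsilon$. Exchangeability of $\eta_1,\dots,\eta_p$ and Lemma 1 give
$$
\frac1n\mathbb E\|\{\Omega-Q(S)\}\eta\|^2=\frac1n\mathbb E\operatorname{tr}[\{\Omega-Q(S)\}^2S]\le M\varepsilon+o(1). \tag{9}
$$

*Step 4: linearization in $\eta$.* Put $t_j=\eta^\top S_0^j\eta/p$. Then $SS_0^j\eta=S_0^{j+1}\eta+t_j\eta$. By induction, $Q(S)\eta$ is a finite linear combination of the vectors $S_0^j\eta$, and its coefficients are fixed polynomials in the $t_j$.

Given $\Gamma$ and $Z$, the variable $t_j$ has mean $\operatorname{tr}(\Gamma S_0^j)/p$ and variance $O_p(1/n)$. By Lemma 1, it converges in probability to a constant, and all its moments are bounded. Hölder's inequality therefore gives a non-random polynomial $Q_0$ with
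$$
\mathbb E\|Q(S)\eta-Q_0(S_0)\eta\|^2=o(n). \tag{10}
$$

Let $e=\Omega\eta-\overline\Gamma^{-1}\eta$. We have $\mathbb E(\eta\eta^\top\mid Z)=\overline\Gamma$ and
$$
\mathbb E(\Omega\eta\eta^\top\mid Z)=\mathbb E(\Gamma^{-1}\eta\eta^\top\mid Z)=I.
$$
Hence $\mathbb E(e\eta^\top\mid Z)=0$. By orthogonality, (9) and (10),
$$
\mathbb E\|e\|^2+\sigma^2\mathbb E\|\overline\Gamma^{-1}-Q_0(S_0)\|^2\le\mathbb E\|\Omega\eta-Q_0(S_0)\eta\|^2\le n\{M\varepsilon+o(1)\}. \tag{11}
$$
Since $e$ does not depend on $\varepsilon$, it follows that $\mathbb E\|e\|^2=o(n)$.

*Step 5: the spectrum of $\overline\Gamma$.* Truncate the values of $Q_0$ to $[b^{-1},\sigma^{-2}]$, and let $\chi$ be the reciprocal of the result. Because $\overline\Gamma$ and $S_0$ commute, (11) implies
$$
n^{-1}\mathbb E\|\overline\Gamma-\chi(S_0)\|^2\le M\varepsilon+o(1).
$$
For bounded continuous $\varphi$, Lemma 1 gives
$$
\frac1n\mathbb E\operatorname{tr}[\{\overline\Gamma-\chi(S_0)\}\varphi(S_0)]
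=\frac1n\mathbb E\operatorname{tr}[\{\Gamma-\chi(S_0)\}\varphi(S_0)]\to\int(\delta-\chi)\varphi\,d\mu .
$$
Such functions are dense in $L^2(\mu)$, so the Cauchy–Schwarz inequality yields $\int(\delta-\chi)^2d\mu\le M\varepsilon$. Since $g_\lambda$ is Lipschitz and $\varepsilon$ is arbitrary,
$$
n^{-1}\mathbb E\operatorname{tr}g_\lambda(\overline\Gamma)\to G_\nu(\lambda). \tag{12}
$$

*Step 6: the posterior mean.* Given $\Gamma$, the centered Gaussian vector $x-\lambda\Gamma^{-1}\eta$ is uncorrelated with $(y,Z)$, and hence independent of it. Put $\widehat x=\mathbb E(x\mid y,Z)$. Conditioning first on $(x,\eta,Z)$ for the second equality below, we get
$$
\widehat x=\lambda\mathbb E(\Gamma^{-1}\eta\mid y,Z)=\lambda\mathbb E(\Omega\eta\mid y,Z)
=\lambda\overline\Gamma^{-1}(y-\widehat x)+\lambda\mathbb E(e\mid y,Z).
$$
With $\overline W=\lambda(\lambda I+\overline\Gamma)^{-1}$, this rearranges to
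$$
\widehat x-\overline Wy=g_\lambda(\overline\Gamma)\,\mathbb E(e\mid y,Z).
$$
The rule $\overline Wy$ has mean squared error $\mathbb E\operatorname{tr}g_\lambda(\overline\Gamma)$. By orthogonality,
$$
\mathbb E\|x-\widehat x\|^2\ge\mathbb E\operatorname{tr}g_\lambda(\overline\Gamma)-b^2\mathbb E\|e\|^2 .
$$
Together with Step 4 and (12), this proves (i).

*Step 7: strictness.* Continue with the bounded spectrum, and put $W=\lambda(\lambda I+\Gamma)^{-1}$. Since $Wy=\mathbb E(x\mid y,Z,\Gamma)$,
$$
\mathbb E\operatorname{tr}g_\lambda(\overline\Gamma)-\operatorname{tr}g_\lambda(D)=\mathbb E\|(\overline W-W)y\|^2\ge\lambda\mathbb E\|\overline W-W\|^2\ge c\,\mathbb E\|\overline\Gamma-\Gamma\|^2 .
$$
Suppose that $G_\nu(\lambda)\le G_H(\lambda)$. Then (12) forces $\mathbb E\|\overline\Gamma-\Gamma\|^2=o(n)$. As $\overline\Gamma$ commutes with $S_0$,
$$
\|\Gamma S_0-S_0\Gamma\|\le2\|S_0\|_{\rm op}\|\Gamma-\overline\Gamma\|.
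$$
Since $\|\Gamma-\overline\Gamma\|^2\le nb^2$, the Cauchy–Schwarz inequality gives $\mathbb E\|\Gamma S_0-S_0\Gamma\|^2=o(n)$. But a Gaussian moment calculation gives
$$
\frac1n\mathbb E\|\Gamma S_0-S_0\Gamma\|^2=\frac{2(p-1)}{np^2}\{\operatorname{tr}D\operatorname{tr}D^3-(\operatorname{tr}D^2)^2\}
\to\frac2\rho\Big\{\int t\,dH\int t^3dH-\Big(\int t^2dH\Big)^2\Big\}.
$$
The limit is positive unless $H$ is a point mass. This proves (ii). ∎

## Appendix C

The first lemma collects published results: Ledoit & Péché (2011, Theorems 1.1, 1.2, 1.4 and 1.5), Silverstein & Choi (1995), and the standard tail bound for the norm of a Gaussian matrix.

**Lemma 1.** *Let $\Gamma$ have non-random eigenvalues in $[\sigma^2,b]$ whose distribution tends to $H$. Let $S$ be the uncentered sample covariance of $n'$ vectors that are independent $\mathcal N(0,\Gamma)$ given $\Gamma$, where $n'/n\to\rho\in(0,\infty)$.*

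*(i) All moments of $\|S\|_{\rm op}$ are bounded.*

*(ii) For $j=-1,0,1$, the measure $\varphi\mapsto n^{-1}\operatorname{tr}\{\Gamma^j\varphi(S)\}$ converges weakly in probability to a non-random measure depending only on $j$, $H$ and $\rho$. The limit is $\mu$ for $j=0$, and it is $\delta\,d\mu$ for $j=1$, where $\sigma^2\le\delta\le b$.*

*(iii) The law $\mu$ has compact support and no atoms in $(0,\infty)$.*

All three limits in (ii) are dominated by a multiple of $\mu$. By (i), the traces therefore converge in mean for every $\varphi$ of polynomial growth that is continuous $\mu$-almost everywhere.

**Lemma 2.** *Let $\pi$ have compact support in $(0,\infty)$. Put $B=s\tau_s(\pi)/(s+1)$ and $\kappa=\{(2s+1)L/B\}^{1/(2s+1)}$. Let $\lambda_\pi(x)$ solve $G_\pi'(\lambda)=(x/\kappa)^{2s}$ for $0<x\le\kappa$, and put $\lambda_\pi(x)=0$ for $x>\kappa$. Then:*

*(i) $\int_0^\infty x^{2s}\lambda_\pi(x)\,dx=L$ and $\int_0^\infty G_\pi\{\lambda_\pi(x)\}\,dx=\Pi\{\tau_s(\pi)\}$.*

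*(ii) $L\kappa^{-2s}+\kappa\int_0^1\Psi_\pi(x^{2s})\,dx=\Pi\{\tau_s(\pi)\}$.*

*(iii) If $\lambda(\cdot)\ge0$ and $\int_0^\infty x^{2s}\lambda(x)\,dx\le L$, then $\int_0^\infty G_\pi\{\lambda(x)\}\,dx\le\Pi\{\tau_s(\pi)\}$.*

*Proof.* The derivative $G_\pi'(\lambda)=\int t^2(t+\lambda)^{-2}d\pi$ decreases continuously and strictly from 1 to 0. By (2), $B=\int_0^\infty G_\pi'(\lambda)^{1+1/(2s)}d\lambda$.

We have $\lambda_\pi(x)>\lambda$ exactly when $x<\kappa G_\pi'(\lambda)^{1/(2s)}$. By Fubini's theorem, the two integrals in (i) equal $\kappa^{2s+1}B/(2s+1)=L$ and $\kappa B=\Pi\{\tau_s(\pi)\}$.

For every $\lambda\ge0$,
$$
G_\pi(\lambda)\le\Psi_\pi\{(x/\kappa)^{2s}\}+(x/\kappa)^{2s}\lambda,
$$
with equality at $\lambda=\lambda_\pi(x)$. Also, $\Psi_\pi$ vanishes on $[1,\infty)$. Integrating over $x$ proves (ii) and (iii). ∎

**Lemma 3.** *Uniformly over $\mathcal W$, $\sum_{k\le p}\|\widetilde\theta_k-\theta_k\|^2\le Mnp^{-2s}$.*

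*Proof.* On the grid, each $\phi_l$ with $l>p$ either vanishes or equals a multiple of a single $\phi_k$ with $k\le p$. The multiple has modulus at most $\sqrt2$. Let $I_k$ be the set of indices $l>p$ assigned to $k$.

The frequencies in $I_k$ are congruent to $\pm\lfloor k/2\rfloor$ modulo $p$. Thus $I_k$ has at most four elements in each interval $(jp,(j+1)p]$, and $\sum_{l\in I_k}l^{-2s}\le Mp^{-2s}$. The Cauchy–Schwarz inequality gives
$$
\|\widetilde\theta_k-\theta_k\|^2\le Mp^{-2s}\sum_{l\in I_k}l^{2s}\|\theta_l\|^2 .
$$
The sets $I_k$ are disjoint, so summing over $k$ proves the lemma. ∎

**Lemma 4.** *Let Assumptions 1–3 hold, and define $\Gamma^*$ by (6) with $S_1$ computed from $(\eta_k)_{k>2m}$. Then $G_{\Gamma^*}(\lambda)\le G_\nu(\lambda)+o_p(1)$, uniformly for $\lambda$ in bounded sets.*

*Proof.* Both functions are 1-Lipschitz, so we may fix $\lambda>0$. The variational formula for $g_\lambda$ shows that, for any function $w$,
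$$
G_{\Gamma^*}(\lambda)\le\frac\lambda n\operatorname{tr}\{I-w(S_1)\}^2+\frac1n\operatorname{tr}\{\Gamma w(S_1)^2\}. \tag{13}
$$
We claim that, for continuous $\varphi$ with compact support,
$$
\frac1n\operatorname{tr}\varphi(S_1)\to\int\varphi\,d\mu,\qquad\frac1n\operatorname{tr}\{\Gamma\varphi(S_1)\}\to\int\varphi\,\delta\,d\mu \tag{14}
$$
in probability. The lemma follows from (13) and (14) by approximating $\lambda/(\lambda+\delta)$ in $L^2(\mu)$ by continuous functions $w$ with compact support.

To prove (14), we must control the strong factors. Condition on $\Gamma$ and work in its eigenbasis, with eigenvalues $\gamma_i$. Put $n'=p-2m$, and write $S_1=\Gamma^{1/2}\Xi\Xi^\top\Gamma^{1/2}/n'$, where $\Xi$ is an $n\times n'$ standard Gaussian matrix.

Fix $b$ above the support of $H$. The number $h$ of eigenvalues exceeding $b$ is $o_p(n)$. Let $\Gamma_b$ have eigenvalues $\min(\gamma_i,b)$, and form $S_b$ from $\Gamma_b$ and the same $\Xi$. By Lemma 1, (14) holds for $(\Gamma_b,S_b)$.

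For non-real $z$, the difference $(S_1-zI)^{-1}-(S_b-zI)^{-1}$ has rank at most $2h$ and bounded operator norm. Linear combinations of the functions $(l-z)^{-1}$ approximate $\varphi$ uniformly. Hence
$$
n^{-1}\operatorname{tr}[T\{\varphi(S_1)-\varphi(S_b)\}]=o_p(1)\qquad\text{for }T=I\text{ and }T=\Gamma_b .
$$
Since $|\varphi(l)|\le M/(1+l)$ on $[0,\infty)$, it remains to show that
$$
\frac1n\sum_{i:\gamma_i>b}\gamma_i[(S_1+I)^{-1}]_{ii}=o_p(1). \tag{15}
$$

Let $\xi_i^\top$ be row $i$ of $\Xi$, and let $X_i$ be $\Gamma^{1/2}\Xi/\sqrt{n'}$ with row $i$ deleted. The Schur complement formula gives
$$
\gamma_i[(S_1+I)^{-1}]_{ii}=\frac{\gamma_i}{1+\gamma_i\xi_i^\top T_i\xi_i/n'}\le\frac{n'}{\xi_i^\top T_i\xi_i},\qquad T_i=(I+X_i^\top X_i)^{-1}.
$$
At least half of the eigenvalues of $T_i$ are no smaller than $(1+2\|X_i\|^2/n')^{-1}$, and $\xi_i$ is independent of $T_i$.

Now use $\mathbb E(1/\chi_k^2)=1/(k-2)$ and $\mathbb E(\|X_i\|^2\mid\Gamma)\le nv_n$. Each summand in (15) has conditional mean at most $M(1+v_n)$. The left-hand side of (15) therefore has conditional mean at most $M(1+v_n)h/n=o_p(1)$, which proves (15). ∎
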